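\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gV}{\mathcal{V}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\hX}{\widehat X}
\newcommand{\hL}{\widehat L}
\newcommand{\hnu}{\widehat\nu}

\title{Averaging and Concavity:\\ A Short Proof of the Regret Bounds for Paid Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In paid logistic regression, a learner predicts binary outcomes from noisy features and can buy a reduction of the noise. Kim, Jang and Yun proved that the minimax regret is, up to logarithmic factors, $\sqrt T$ when the noise profile is known and $T^{2/3}$ when it is unknown. We give a short, self-contained proof of all four of their bounds, with the same algorithms, assumptions and parameter dependence. For the upper bounds, an average of the gradient along line segments replaces Rademacher processes and the contraction inequality. For the lower bounds, concavity of the optimized loss in the noise variance replaces the analysis of the optimal predictor, and one testing lemma yields both rates. A separate short argument removes the logarithmic factor from the $T^{2/3}$ rate.
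\end{abstract}

\section{Introduction}

A precise measurement usually costs more than a rough one. A laboratory that screens samples for contamination, for instance, can run a quick assay or a slow and accurate one, and only experience tells it whether the better forecasts justify the expense.

Online logistic regression with paid noisy features models this decision. In every round the learner commits to a payment and a linear predictor, receives a feature whose noise depends on the payment, and is charged its logistic loss plus a multiple of the payment.

\citet{cesa2011} studied online learning from noisy features, and \citet{hoeven2023} allowed the learner to pay experts for more reliable advice. \citet{merlis2026} introduced paid features for linear regression. They found the rates $\sqrt T$ and $T^{2/3}$, up to logarithms, for known and unknown noise covariances. The work closest to ours is \citet{kim2026}, who obtained the same rates for the logistic loss. Their result is the one we reprove.

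The logistic case lacks the closed forms of least squares, and the proof of \citet{kim2026} makes up for this in two places. To control the empirical loss uniformly, it combines three imported results: symmetrization, the Ledoux--Talagrand contraction inequality, and a moment bound for sub-Gaussian vectors. To build hard instances, it shows that the optimized loss is continuously differentiable, using Stein's identity, Berge's maximum theorem, the heat equation and Danskin's theorem. We ask:
\begin{center}
\textit{Can the optimal rates be derived without empirical process theory\\ and without tracking the optimal predictor?}
\end{center}

\paragraph{Contributions.}
They can. Our Theorems~\ref{thm:ku}, \ref{thm:kl}, \ref{thm:uu} and \ref{thm:ul} give Theorems 5, 8, 10 and 12 of \citet{kim2026}, including the stronger Gaussian forms of the lower bounds stated in their appendix.
\begin{itemize}
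\item \textbf{Uniform concentration by calculus (Proposition~\ref{prop:conc}).}
A deterministic inequality bounds the supremum of a function on a ball by one integral of its gradient. Probability is then needed only at a fixed predictor. The three imported results disappear, and no net or chaining takes their place.
\item \textbf{Hard instances from concavity (Lemma~\ref{lem:concave}).}
The optimized Gaussian loss is a minimum of functions that are concave in the noise variance and Lipschitz in the feature scale. Both properties pass to the minimum. Together with strict monotonicity they suffice, so none of the four analytic tools above is needed.
\item \textbf{One argument for both information regimes.}
A single count proves both upper bounds (Appendix~\ref{app:upper}). A single testing lemma proves both lower bounds (Appendix~\ref{app:lower}).
\end{itemize}
Algorithms~\ref{alg:known} and \ref{alg:unknown} and the overall shape of the hard instances come from earlier work; Appendix~\ref{app:related} credits each ingredient. As a complement, which the four theorems do not use, Proposition~\ref{prop:sharp} shows that the unknown-profile rate is exactly $T^{2/3}$.

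\paragraph{Notation.}
The norm $\|\cdot\|$ is Euclidean, $[K]=\{1,\dots,K\}$ and $[K]_0=\{0,\dots,K\}$. The logistic function is $\mu(z)=1/(1+e^{-z})$, and $\widetilde O$ hides logarithmic factors.

\section{Problem Setting}

We use the model of \citet{kim2026}. Fix $S,\lambda>0$, let $\gV=\{\nu\in\R^d:\|\nu\|\le S\}$, and let $\theta^\star\in\gV$ be unknown. A feature $X$ has an unknown law, and its label satisfies $Y\mid X\sim\mathrm{Bernoulli}(\mu(X^\top\theta^\star))$. A payment $c\in[0,1]$ buys the observation $\hX(c)=X+N(c)$, where $N(c)$ is centered and independent of $(X,Y)$.

In round $t\in[T]$ the learner plays a pair $(c_t,\nu_t)\in[0,1]\times\gV$, chosen from its past observations and private randomness. It then sees a fresh draw $(\hX_t,Y_t)$ of $(\hX(c_t),Y)$ and is charged $\ell(Y_t,\hX_t^\top\nu_t)+\lambda c_t$. Here $\ell(y,z)=\log(1+e^z)-yz$ is nonnegative, convex and $1$-Lipschitz in $z$, with $\ell(y,0)=\log2$. The population losses and the regret are
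\begin{gather*}
L(c,\nu)=\E\,\ell(Y,\hX(c)^\top\nu)+\lambda c,\qquad L^\star(c)=\min_{\nu\in\gV}L(c,\nu),\qquad L^\star=\inf_{c\in[0,1]}L^\star(c),\\
\Reg_T=\E\sum_{t=1}^T\big(L(c_t,\nu_t)-L^\star\big).
\end{gather*}

\begin{assumption}[Sub-Gaussian tails]\label{ass:sg}
For known $B>0$ and $R\ge1$, we have $\|\E X\|\le B$, and both $\E e^{u^\top(X-\E X)}$ and $\E e^{u^\top N(c)}$ are at most $e^{R^2\|u\|^2/2}$ for all $u\in\R^d$ and $c\in[0,1]$.
\end{assumption}

Put $\sigma^2=B^2+2R^2$. Independence and the inequality $\cosh z\le e^{z^2/2}$ give
\begin{equation}\label{eq:cosh}
\E\cosh(u^\top\hX(c))\le\cosh(u^\top\E X)\,e^{R^2\|u\|^2}\le e^{\sigma^2\|u\|^2/2}.
\end{equation}
Comparing second-order terms at $u=0$ shows that $\E(u^\top\hX(c))^2\le\sigma^2\|u\|^2$. Since $\ell(y,z)\le\log2+|z|$ and $\sigma\le B+2R$, it follows that
\begin{equation}\label{eq:range}
0\le L(c,\nu)\le L_{\max}:=\log2+S(B+2R)+\lambda .
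\end{equation}

\subsection{Structure of the Noise Profile}\label{sec:profile}

\begin{assumption}[Ordered additive degradation]\label{ass:deg}
Whenever $c\le c'$, the noise $N(c)$ has the law of $N(c')+\xi_{c,c'}$ for some centered increment $\xi_{c,c'}$ independent of $(X,Y,N(c'))$.
\end{assumption}

The profile is \emph{known} if the learner is given the laws of the increments and can sample from them. Otherwise it is \emph{unknown}.

For $c\le c'$, Jensen's inequality applied to the increment gives $L(c',\nu)\le L(c,\nu)+\lambda(c'-c)$. Consider the grid $c^{(k)}=k/K$, $k\in[K]_0$, and let $k^\circ$ minimize $L^\star(c^{(k)})$. Rounding any payment up to the grid shows that
\begin{equation}\label{eq:grid}
L^\circ:=L^\star(c^{(k^\circ)})\le L^\star+\lambda/K .
\end{equation}

For the lower bounds, take $d=1$ and fix $\theta^\star=\theta\in(0,S]$. The \emph{Gaussian instance} $(\alpha,s)$ has $X\sim\gN(0,\alpha^2)$ and $N(c)\sim\gN(0,s(c))$, where $0<\alpha\le\sqrt2$ and $s:[0,1]\to[0,2]$ is nonincreasing. It satisfies Assumption~\ref{ass:sg} with $R=\sqrt2$ and any $B>0$, and Assumption~\ref{ass:deg} with $\xi_{c,c'}\sim\gN(0,s(c)-s(c'))$.

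\section{Online Logistic Regression with Known Noise Profile}

We first state the concentration bound used in both regimes. We then recall the elimination algorithm and give its regret bound and the matching lower bound.

\subsection{Uniform concentration by averaging gradients}

\begin{proposition}[Uniform concentration]\label{prop:conc}
Let Assumption~\ref{ass:sg} hold, and let $(x_i,y_i)_{i\le n}$ be independent copies of $(\hX(c),Y)$. Set $C_0=32$. For each $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sup_{\nu\in\gV}\Big|\frac1n\sum_{i=1}^n\ell(y_i,x_i^\top\nu)+\lambda c-L(c,\nu)\Big|
\le\gamma(n,\delta):=C_0S(B+R)\sqrt{\frac{d+\log(1/\delta)}{n}} .
\]
\end{proposition}
\begin{proof}[Proof sketch]
Integrate the gradient of the deviation along the segment from $\nu$ to a uniform point of $\gV$. After a fraction $r$ of the way, the moving point has density at most $r^{-d}$ relative to the uniform law, whatever $\nu$ is. Under an exponential moment this factor costs only $\int_0^1\log(r^{-d})\,dr=d$. See Appendix~\ref{app:conc}.
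\end{proof}

This is Proposition 3 of \citet{kim2026} with an explicit constant. The regret analysis below applies equally to any other $C_0$ for which the proposition holds.

\subsection{Grid Elimination Algorithm}

Each index $k\in[K]_0$ owns a \emph{stream} of feature--label pairs $(x_{k,i},y_{k,i})$. Let
\[
\hL_{k,n}(\nu)=\frac1n\sum_{i=1}^n\ell(y_{k,i},x_{k,i}^\top\nu)+\lambda c^{(k)},
\]
and let $\hnu_{k,n}$ and $\hL^\star_{k,n}$ be a minimizer and the minimum of $\hL_{k,n}$ over $\gV$. Put
\[
\delta_T=\frac{\delta}{(K+1)\lceil\log_2T\rceil},\qquad D_T=d+\log(1/\delta_T),\qquad\gamma_n=\gamma(n,\delta_T).
\]
Algorithm~\ref{alg:known} buys the most accurate observation still under consideration. It then adds noise to simulate the cheaper ones.

\begin{algorithm}[ht]
\caption{Simulation-based grid elimination \citep[Algorithm 1]{kim2026}}\label{alg:known}
\begin{algorithmic}[1]
\State $\gA\gets[K]_0$, $j\gets K$, $\nu\gets0$.
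\For{$t=1,\dots,T$}
\State Play $(c^{(j)},\nu)$ and observe $(\hX_t,Y_t)$.
\State For each $k\in\gA$, draw $\xi_{c^{(k)},c^{(j)}}$ (zero if $k=j$) and add $(\hX_t+\xi_{c^{(k)},c^{(j)}},Y_t)$ to stream $k$.
\If{$t<T$ and $t\in\{1,2,4,\dots\}$}
\State $\gA\gets\{k\in\gA:\hL^\star_{k,t}\le\min_{i\in\gA}\hL^\star_{i,t}+2\gamma_t\}$, $\ j\gets\max\gA$, $\ \nu\gets\hnu_{j,t}$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret of Algorithm~\ref{alg:known}]\label{thm:ku}
Let Assumptions~\ref{ass:sg} and \ref{ass:deg} hold with a known profile. If $T\ge2$, $K\ge1$ and $\delta\in(0,1)$, then Algorithm~\ref{alg:known} has
\[
\Reg_T\le12C_0S(B+R)\sqrt{TD_T}+\frac{\lambda T}{K}+\log2+\lambda+\delta TL_{\max}.
\]
\end{theorem}
\begin{proof}[Proof sketch]
With probability at least $1-\delta$, every decision based on $n$ samples has loss at most $L^\circ+4\gamma_n$. At most $n$ decisions are based on exactly $n$ samples. See Appendix~\ref{app:upper}.
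\end{proof}

For fixed $S,B,R,\lambda$, the choices $K=\lceil\sqrt T\rceil$ and $\delta=1/T$ give regret $\widetilde O(\sqrt{dT})$. The power of $T$ cannot be lowered.

\begin{theorem}[Lower bound with a known profile]\label{thm:kl}
Let $0<\theta\le S$ and $s(c)=\mathbf 1\{c<1/2\}$. There are $\alpha_0\in(0,1)$ and $\lambda,C>0$, depending only on $\theta$ and $S$, with the following property. For all large $T$, every randomized learner has $\Reg_T\ge C\sqrt T$ on some Gaussian instance $(\alpha,s)$ with $|\alpha-\alpha_0|\le\alpha_0/6$. This holds even if only $\alpha$ is hidden and the clean feature is disclosed after each round.
\end{theorem}

The proof is in Appendix~\ref{app:kl}.

\section{Extension to Unknown Noise Profile}

Without the increments, the learner cannot simulate. A stream now grows only when its own payment is made.

\subsection{Grid Lower Confidence Bound Algorithm}

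Algorithm~\ref{alg:unknown} uses the same grid, estimates and radii $\gamma_n$ as before.

\begin{algorithm}[ht]
\caption{Asynchronous grid lower confidence bound \citep[Algorithm 2]{kim2026}}\label{alg:unknown}
\begin{algorithmic}[1]
\State For each $k\in[K]_0$, play $(c^{(k)},0)$ once and add the observation to stream $k$.
\For{$t=K+2,\dots,T$}
\State For each $k$, let $m(k)$ be the length of stream $k$, rounded down to a power of two.
\State Choose $k$ minimizing $\hL^\star_{k,m(k)}-\gamma_{m(k)}$.
\State Play $(c^{(k)},\hnu_{k,m(k)})$ and add the observation to stream $k$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret of Algorithm~\ref{alg:unknown}]\label{thm:uu}
Let Assumptions~\ref{ass:sg} and \ref{ass:deg} hold. If $1\le K<T$ and $\delta\in(0,1)$, then Algorithm~\ref{alg:unknown} has
\[
\Reg_T\le12C_0S(B+R)\sqrt{(K+1)TD_T}+\frac{\lambda T}{K}+(K+1)(\log2+\lambda)+\delta TL_{\max}.
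\]
\end{theorem}
\begin{proof}[Proof sketch]
The argument for Theorem~\ref{thm:ku} applies, except that up to $(K+1)n$ decisions may now be based on $n$ samples. Appendix~\ref{app:upper} proves the two theorems together.
\end{proof}

Taking $K\asymp(T/d)^{1/3}$ and $\delta=1/T$ gives regret $\widetilde O(d^{1/3}T^{2/3})$. Again the power of $T$ is optimal.

\begin{theorem}[Lower bound with an unknown profile]\label{thm:ul}
Let $0<\theta\le S$. There are $\lambda,\Lambda,C>0$, depending only on $\theta$ and $S$, with the following property. For all $T\ge2$, every randomized learner has $\Reg_T\ge CT^{2/3}$ on some Gaussian instance $(1,s)$ whose profile $s:[0,1]\to[1,2]$ is nonincreasing and $2\Lambda$-Lipschitz. This holds even if only $s$ is hidden and the clean feature is disclosed after each round.
\end{theorem}

The proof is in Appendix~\ref{app:ul}. Theorems~\ref{thm:uu} and \ref{thm:ul} leave a logarithmic gap, which a different algorithm closes (Appendix~\ref{app:sharp}).

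\begin{proposition}[Removing the logarithm]\label{prop:sharp}
Let Assumptions~\ref{ass:sg} and \ref{ass:deg} hold, and let $1\le K<T$. Some learner that does not know the profile has
\[
\Reg_T\le9S\sigma\sqrt{d(K+1)T}+\frac{\lambda T}{K}+(K+1)(\log2+\lambda).
\]
With $K\asymp T^{1/3}$ and the other parameters fixed, this is $O(T^{2/3})$.
\end{proposition}

\section{Conclusion}

The regret bounds of \citet{kim2026} rest on two simple features of the logistic loss. Its gradient is dominated by the observed feature, which gives uniform concentration after averaging along segments. Its Gaussian expectation is concave in the variance, which gives the regularity that the hard instances need. The remaining steps are common to the known and unknown regimes.

With an unknown profile, the minimax rate in $T$ is exactly $T^{2/3}$. We have not settled here whether the logarithmic factor is needed with a known profile.

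\appendix
\section*{Appendix}

\section{Related Work}\label{app:related}

\paragraph{Paid features.}
The logistic model, Algorithms~\ref{alg:known} and \ref{alg:unknown}, the four regret theorems, and the device of padding streams with virtual samples are taken from \citet{kim2026}. The rounding bound \eqref{eq:grid} and the step profile with two nearby feature variances already appear in \citet{merlis2026}. For unknown profiles, both papers hide a small dent in a flat loss, as \citet{kleinberg2004} did for Lipschitz bandits. \citet{kim2026} obtain the flat loss by inverting the optimized logistic loss. We keep this baseline, justify the inversion by concavity, and create the dent by shifting the payment.

\paragraph{Suprema of smooth random functions.}
Averaging a gradient along segments is the classical route to Morrey's inequality \citep[Chapter 7]{gt1983}. Bounding a whole sample path by one exponential integral is the idea of \citet{grr1970}. Lemma~\ref{lem:segment} combines the two, and we claim no novelty for the technique itself. Sobolev inequalities have been applied to likelihood fields before \citep{yoshida2011}, and comparison with a shrunken copy of a convex set is familiar from \citet{blum1999}. The Gaussian integration behind \eqref{eq:square} is standard; see \citet{hsu2012}. \citet{nakakita2024} proves a dimension-free bound for the logistic loss under a different concentration hypothesis, using PAC-Bayes and Rademacher arguments.

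\paragraph{Bandit techniques.}
The analysis of elimination and optimism on a high-probability event is textbook material \citep{ls2020}, and \citet{zhao2019} apply elimination to one-sided feedback. Lemma~\ref{lem:test} is the averaging argument of \citet{auer2002}. Proposition~\ref{prop:sharp} combines online gradient descent \citep{zinkevich2003} with an exploration bonus inversely proportional to the sample count, as used by \citet{simchi2022} and \citet{lee2025}. Its proof bounds the worst index of the best arm in expectation, in the spirit of the analysis of MOSS \citep{audibert2009,ls2020}.

\section{Proof of Proposition~\ref{prop:conc}}\label{app:conc}

\begin{lemma}[Averaging along segments]\label{lem:segment}
Let $F:\R^d\to\R$ be continuously differentiable, let $W$ be uniform on $\gV$, and let $\kappa>0$. Put $I=\E_W\exp(\|\nabla F(W)\|^2/\kappa^2)$. Then
\[
\sup_{\nu\in\gV}|F(\nu)-F(0)|\le4S\kappa\sqrt{d+\log I}.
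\]
\end{lemma}
\begin{proof}
Fix $\nu\in\gV$. For $0<r\le1$, the point $W_r=\nu+r(W-\nu)$ is uniform on a ball of radius $rS$ contained in $\gV$. Its law is therefore at most $r^{-d}$ times the law of $W$. By Jensen's inequality,
\[
\E_W\|\nabla F(W_r)\|^2\le\kappa^2\log\E_W e^{\|\nabla F(W_r)\|^2/\kappa^2}\le\kappa^2\log(r^{-d}I).
\]
Now $F(W)-F(\nu)=\int_0^1\nabla F(W_r)^\top(W-\nu)\,dr$ and $\|W-\nu\|\le2S$. By Cauchy--Schwarz,
\[
|\E_WF(W)-F(\nu)|\le2S\kappa\Big(\int_0^1\log(r^{-d}I)\,dr\Big)^{1/2}=2S\kappa\sqrt{d+\log I}.
\]
Apply this at $\nu$ and at $0$, and add.
\end{proof}

We need two consequences of sub-Gaussianity. First, let $\zeta$ be a random variable with $|\zeta|\le|u^\top\hX(c)|$, and let $\zeta'$ be an independent copy. Jensen's inequality, convexity of $\cosh$, and \eqref{eq:cosh} give
\begin{equation}\label{eq:center}
\E e^{\zeta-\E\zeta}\le\E e^{\zeta-\zeta'}=\E\cosh(\zeta-\zeta')\le\E\cosh(2\zeta)\le e^{2\sigma^2\|u\|^2}.
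\end{equation}
Second, suppose a random vector $V\in\R^d$ satisfies $\E\cosh(u^\top V)\le e^{\tau^2\|u\|^2/2}$ for all $u$. Averaging both sides over $u\sim\gN(0,\mathrm{Id}/(2\tau^2))$ gives
\begin{equation}\label{eq:square}
\E e^{\|V\|^2/(4\tau^2)}\le2^{d/2}\le e^d .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:conc}]
Let $F(\nu)=\frac1n\sum_i\ell(y_i,x_i^\top\nu)+\lambda c-L(c,\nu)$, so that $F(0)=0$. By dominated convergence, $F$ is continuously differentiable, with
\[
\nabla F(\nu)=\frac1n\sum_{i=1}^n(g_i-\E g_i),\qquad g_i=\big(\mu(x_i^\top\nu)-y_i\big)x_i .
\]
Fix $\nu$. Since $|u^\top g_i|\le|u^\top x_i|$, independence and \eqref{eq:center} give $\E e^{\pm u^\top\nabla F(\nu)}\le e^{2\sigma^2\|u\|^2/n}$. Hence \eqref{eq:square} applies to $V=\nabla F(\nu)$ with $\tau=2\sigma/\sqrt n$.

Take $\kappa=2\tau$ in Lemma~\ref{lem:segment}. Averaging over $\nu$ gives $\E I\le e^d$. By Markov's inequality, $\log I\le d+\log(1/\delta)$ with probability at least $1-\delta$. On this event, using $\sigma\le\sqrt2(B+R)$,
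\[
\sup_{\nu\in\gV}|F(\nu)|\le16S\sigma\sqrt{\frac{2d+\log(1/\delta)}n}\le32S(B+R)\sqrt{\frac{d+\log(1/\delta)}n}.\qedhere
\]
\end{proof}

\section{Proof of Theorems~\ref{thm:ku} and \ref{thm:uu}}\label{app:upper}

\begin{proof}
Let $M=1$ for Algorithm~\ref{alg:known} and $M=K+1$ for Algorithm~\ref{alg:unknown}. The first $M$ rounds use $\nu=0$ and contribute at most $M(\log2+\lambda)$. Each later round plays a pair $(c^{(k_t)},\hnu_{k_t,n_t})$, where $n_t<T$ is a power of two.

\emph{The streams are i.i.d.}
For the analysis, continue past round $T$ by adding a fresh copy of $(\hX(c^{(k)}),Y)$ to every stream $k$ in every round. Whether stream $k$ receives its $i$th entry in round $t$ is decided before that round. If it does, then given the past the entry has the law of $(\hX(c^{(k)}),Y)$; for simulated entries this is Assumption~\ref{ass:deg}. Summing over $t$ shows that the $i$th entry has this law given the earlier entries. So each stream is i.i.d. By Proposition~\ref{prop:conc} and a union bound, with probability at least $1-\delta$,
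\begin{equation}\label{eq:good}
L^\circ\le L(c^{(k)},\hnu_{k,n})\le\hL^\star_{k,n}+\gamma_n
\qquad\text{and}\qquad
\hL^\star_{k^\circ,n}\le L^\circ+\gamma_n
\end{equation}
for all $k$ and all of the $\lceil\log_2T\rceil$ powers of two $n<T$. By \eqref{eq:range}, the complementary event contributes at most $\delta TL_{\max}$. From now on assume \eqref{eq:good}.

\emph{One round.}
We claim that $\hL^\star_{k_t,n_t}\le L^\circ+3\gamma_{n_t}$ for $t>M$. In Algorithm~\ref{alg:known}, \eqref{eq:good} gives $\hL^\star_{k^\circ,n}\le\hL^\star_{k,n}+2\gamma_n$ for every $k$, so $k^\circ$ is never removed. Every survivor $k$ therefore has $\hL^\star_{k,n}\le\hL^\star_{k^\circ,n}+2\gamma_n\le L^\circ+3\gamma_n$. In Algorithm~\ref{alg:unknown}, the score $\hL^\star_{k_t,n_t}-\gamma_{n_t}$ is at most the score of $k^\circ$, which is at most $L^\circ$. This proves the claim. With \eqref{eq:good} and \eqref{eq:grid}, it gives
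\[
L(c_t,\nu_t)-L^\star\le4\gamma_{n_t}+\lambda/K .
\]

\emph{All rounds.}
Each power of two $n$ occurs at most $Mn$ times among the $n_t$, so fewer than $2Mn$ rounds have $n_t\le n$. Thus the $i$th smallest of the $n_t$ exceeds $i/(2M)$, and
\[
\sum_{t>M}4\gamma_{n_t}\le4C_0S(B+R)\sum_{i=1}^T\sqrt{\frac{2MD_T}{i}}\le12C_0S(B+R)\sqrt{MTD_T}.
\]
Adding the contributions proves both theorems.
\end{proof}

\section{Proof of lower bounds}\label{app:lower}

Throughout this section $d=1$ and $0<\theta\le S$ are fixed. The learner also sees each clean feature at the end of its round, which can only help it.

\subsection{Concavity of the Gaussian loss and a testing lemma}

We have $\ell(y,z)=\log2+\log\cosh(z/2)-(y-\frac12)z$ and $\E[Y-\frac12\mid X]=\frac12\tanh(\theta X/2)$. For $Z\sim\gN(0,1)$ and $\alpha,v\ge0$, define
\[
\Phi(\alpha,v,\nu)=\E\log\cosh\Big(\frac{\nu Z}2\sqrt{\alpha^2+v}\Big)-\frac\nu2\,\E\Big[\alpha Z\tanh\frac{\theta\alpha Z}2\Big],
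\qquad H(\alpha,v)=\min_{|\nu|\le S}\Phi(\alpha,v,\nu).
\]
Then the Gaussian instance $(\alpha,s)$ has
\begin{equation}\label{eq:H}
L^\star(c)=\log2+H(\alpha,s(c))+\lambda c .
\end{equation}

\begin{lemma}[Shape of the optimized loss]\label{lem:concave}
For $\alpha>0$, the function $H(\alpha,\cdot)$ is concave and strictly increasing on $[0,\infty)$. For $v\ge0$, the function $H(\cdot,v)$ is Lipschitz on $[0,\infty)$, and $H(0,v)=0$.
\end{lemma}
\begin{proof}
The derivative of $q\mapsto\log\cosh\sqrt q$ is $\tanh(\sqrt q)/(2\sqrt q)$, which is positive and decreasing. So $\Phi$ is concave in $v$, and strictly increasing in $v$ unless $\nu=0$. A minimum of concave functions is concave.

If $\alpha>0$, the second expectation in $\Phi$ is positive, while the first is $O(\nu^2)$. Thus $\Phi<0$ for small $\nu>0$, and $\nu=0$ is never a minimizer. For $v<v'$, any minimizer $\nu'$ at $v'$ then gives $H(\alpha,v)\le\Phi(\alpha,v,\nu')<H(\alpha,v')$.

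The maps $\log\cosh$ and $\alpha\mapsto\sqrt{\alpha^2+v}$ are $1$-Lipschitz, and $x\mapsto x\tanh(\theta x/2)$ is $2$-Lipschitz. So $\Phi$ is $2S$-Lipschitz in $\alpha$ for every $|\nu|\le S$, and hence so is $H$. Finally, $\Phi(0,v,\nu)\ge0$, with equality at $\nu=0$.
\end{proof}

Write $\kl(v,w)=\KL(\gN(0,v)\,\|\,\gN(0,w))$, with $\kl(0,0)=0$. For $v,w>0$, the inequality $\log x\ge1-1/x$ gives
\begin{equation}\label{eq:kl}
\kl(v,w)=\frac12\Big(\frac vw-1-\log\frac vw\Big)\le\frac{(v-w)^2}{2vw}.
\end{equation}

\begin{lemma}[Testing]\label{lem:test}
Let $J\ge2$ and $\Delta>0$. Consider Gaussian instances $(\alpha_j,s_j)$, $j\in[J]_0$, and disjoint intervals $A_1,\dots,A_J\subset[0,1]$. Put $e_j(c)=\kl(\alpha_0^2,\alpha_j^2)+\kl(s_0(c),s_j(c))$. Suppose that
\begin{enumerate}
\item[(a)] in each instance $j\in[J]$, every payment $c\notin A_j$ has $L^\star(c)\ge L^\star+\Delta$;
\item[(b)] $\sum_{j=1}^Je_j(c)\le J/(8T)$ for every $c\in[0,1]$.
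\end{enumerate}
Then any learner that is not told $j$ has $\Reg_T\ge\Delta T/4$ in some instance $j\in[J]$.
\end{lemma}
\begin{proof}
Let $P_j$ be the law of the whole interaction in instance $j$, and let $\E_j$ be its expectation. A round with payment $c$ reveals $(X,Y,N(c))$, and the law of $Y$ given $X$ is the same in all instances. The chain rule for relative entropy therefore gives $\KL(P_0\|P_j)=\E_0\sum_te_j(c_t)$. By (b), the average of these divergences over $j\in[J]$ is at most $1/8$.

Let $f_j\in[0,1]$ be the fraction of rounds with $c_t\in A_j$, so that $\sum_jf_j\le1$. Pinsker's inequality gives $\E_jf_j\le\E_0f_j+\sqrt{\KL(P_0\|P_j)/2}$. Averaging and using concavity of the square root,
\[
\frac1J\sum_{j=1}^J\E_jf_j\le\frac1J+\frac14\le\frac34 .
\]
So in some instance $j$ the expected number of rounds outside $A_j$ is at least $T/4$. By (a), each of them adds at least $\Delta$ to the regret.
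\end{proof}

\subsection{Proof of Theorem~\ref{thm:kl}: known profile}\label{app:kl}

\begin{proof}
Let $G(\alpha)=H(\alpha,1)-H(\alpha,0)$. By Lemma~\ref{lem:concave}, $G$ is Lipschitz, $G(0)=0$, and $G(\alpha)>0$ for $\alpha>0$. A Lipschitz function is the integral of its almost-everywhere derivative, so $G'(\alpha_0)$ exists and is positive at some $\alpha_0\in(0,1)$. Set $\lambda=2G(\alpha_0)$.

Let $A_1=[0,\frac12)$ and $A_2=[\frac12,1]$. The profile $s$ is constant on each, so their best payments are $0$ and $\frac12$. By \eqref{eq:H}, the instance $(\alpha,s)$ has
\[
L^\star(0)-L^\star(\tfrac12)=G(\alpha)-G(\alpha_0).
\]
Take $\varepsilon=\alpha_0/(6\sqrt T)$, $\alpha_1=\alpha_0-\varepsilon$ and $\alpha_2=\alpha_0+\varepsilon$. All three instances $(\alpha_j,s)$ share the profile, so knowing it says nothing about $j$. By the definition of the derivative, condition (a) of Lemma~\ref{lem:test} holds with $\Delta=G'(\alpha_0)\varepsilon/2$ for all large $T$. Condition (b) holds because, by \eqref{eq:kl},
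\[
e_j(c)\le\frac{\varepsilon^2}2\Big(\frac1{\alpha_0}+\frac1{\alpha_j}\Big)^2\le\frac{9\varepsilon^2}{2\alpha_0^2}=\frac1{8T}.
\]
Hence $\Reg_T\ge\alpha_0G'(\alpha_0)\sqrt T/48$ in instance $1$ or in instance $2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ul}: unknown profile}\label{app:ul}

\begin{proof}
All instances have $\alpha=1$. Let $h=H(1,\cdot)$, $\lambda=h(2)-h(1)$ and $\Lambda=\lambda/(h(3)-h(2))$. Since $h$ is concave and strictly increasing on $[0,\infty)$, it is continuous on $[1,2]$, and every chord over $[1,2]$ has slope at least $h(3)-h(2)>0$. Therefore $\Lambda\ge1$, and the equation
\[
h(s_0(c))=h(2)-\lambda c
\]
defines a decreasing $\Lambda$-Lipschitz profile $s_0:[0,1]\to[1,2]$. Under $s_0$ all payments are equally good.

Each alternative offers a hidden discount. Let $J=\lceil(\Lambda^2T)^{1/3}\rceil\ge2$, and for $j\in[J]$ put
\[
A_j=\Big(\frac{j-1}J,\frac jJ\Big),\qquad b_j(c)=\operatorname{dist}\big(c,[0,1]\setminus A_j\big),\qquad s_j(c)=s_0\big(c+b_j(c)\big).
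\]
The function $b_j$ is $1$-Lipschitz, vanishes outside $A_j$, and has maximum $1/(2J)$. So $c\mapsto c+b_j(c)$ is nondecreasing and $2$-Lipschitz, and it fixes $0$ and $1$. Thus $s_j:[0,1]\to[1,2]$ is well defined, nonincreasing and $2\Lambda$-Lipschitz.

By \eqref{eq:H}, instance $j$ has $L^\star(c)=\log2+h(2)-\lambda b_j(c)$. Hence condition (a) of Lemma~\ref{lem:test} holds with $\Delta=\lambda/(2J)$. At any $c$, at most one $s_j(c)$ differs from $s_0(c)$, and it differs by at most $\Lambda/(2J)$. By \eqref{eq:kl},
\[
\sum_{j=1}^Je_j(c)\le\frac{\Lambda^2}{8J^2}\le\frac J{8T},
\]
which is (b). So some instance has $\Reg_T\ge\lambda T/(8J)\ge\lambda T^{2/3}/(16\Lambda^{2/3})$.
\end{proof}

This completes the proof of the four main theorems.

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\begin{proof}
Put $M=K+1$, $a=S\sigma$, $\rho=2a\sqrt{dT/M}$ and $\eta=S^2/(2\rho)$.

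\emph{The algorithm.}
Each grid payment keeps its own predictor $w$, initially $0$. When the payment is used, the learner plays $w$, observes $(x,y)$, and replaces $w$ by the projection of $w-\eta(\mu(x^\top w)-y)x$ onto $\gV$. Let $Q_{k,n}$ be the total charge during the first $n$ uses of $c^{(k)}$, with $Q_{k,0}=0$. The learner uses every payment once. Afterwards it chooses $k$ minimizing the score $(Q_{k,n(k)}-2\rho)/n(k)$, where $n(k)$ is the current number of uses.

\emph{Reduction to the best payment.}
As in Appendix~\ref{app:upper}, extend the observations at $c^{(k^\circ)}$ to an infinite i.i.d.\ stream $(x_i,y_i)$. This defines $Q_{k^\circ,n}$ for all $n$. Put
\[
U=\sup_{n\ge1}\frac{Q_{k^\circ,n}-2\rho}{n}.
\]
If $c^{(k)}$ is used $n_k$ times in all, then $Q_{k,n_k-1}\le2\rho+(n_k-1)U$. This is trivial for $n_k=1$. Otherwise it holds because, just before its last use, $k$ had a score no larger than that of $k^\circ$. Sum over $k$, and bound the $M$ last uses by $\ell(y,z)\le\log2+|z|$ and Cauchy--Schwarz. The total charge is then at most
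\begin{equation}\label{eq:total}
2\rho M+(T-M)U+M(\log2+\lambda)+\Big(M\sum_{t=1}^T(\hX_t^\top\nu_t)^2\Big)^{1/2}.
\end{equation}
The last term has expectation at most $a\sqrt{MT}$.

\emph{The expectation of $U$.}
Let $\nu^\circ$ minimize $L(c^{(k^\circ)},\cdot)$, and let $w_i$ be the successive predictors of this payment. Since $\ell$ is convex and projection does not increase the distance to $\nu^\circ$,
\[
\ell(y_i,x_i^\top w_i)-\ell(y_i,x_i^\top\nu^\circ)\le\frac{\|w_i-\nu^\circ\|^2-\|w_{i+1}-\nu^\circ\|^2}{2\eta}+\frac\eta2\|x_i\|^2 .
\]
Let $\zeta_i$ be $\ell(y_i,x_i^\top\nu^\circ)$ minus its mean. Summing over $i\le n$ gives
\[
Q_{k^\circ,n}\le nL^\circ+\rho+\sum_{i\le n}\zeta_i+\frac\eta2\sum_{i\le n}\|x_i\|^2 .
\]
Fix $r>0$. Since $|\ell(y,z)-\log2|\le|z|$, \eqref{eq:center} gives $\E e^{r\zeta_i/\rho}\le e^{2r^2a^2/\rho^2}$. Also, \eqref{eq:cosh} and \eqref{eq:square} give $\E e^{\|x_i\|^2/(4\sigma^2)}\le e^d$. Ville's inequality states that a nonnegative supermartingale started at $1$ ever reaches $e^r$ with probability at most $e^{-r}$. Apply it to the two normalized products. With probability at least $1-2e^{-r}$, for all $n$,
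\[
\sum_{i\le n}\zeta_i\le\rho+\frac{2nra^2}{\rho}\qquad\text{and}\qquad\sum_{i\le n}\|x_i\|^2\le4\sigma^2(nd+r).
\]
As $2\eta\sigma^2=a^2/\rho$, this event implies $U\le L^\circ+(d+3r)a^2/\rho$. Integrating the tail over $r$ gives $\E U\le L^\circ+(d+6)a^2/\rho\le L^\circ+7da^2/\rho$.

By the tower property, $\Reg_T$ is the expected total charge minus $TL^\star$. Combining \eqref{eq:total}, \eqref{eq:grid} and $L^\circ\ge0$,
\[
\Reg_T\le2\rho M+\frac{7da^2T}{\rho}+a\sqrt{MT}+\frac{\lambda T}K+M(\log2+\lambda).
\]
The first three terms add up to at most $9a\sqrt{dMT}$.
\end{proof}

\end{document}
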